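# Unbounded weak sharp minima under quasi-periodic perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that every analytic quasi-periodic function, in particular every trigonometric polynomial with real frequencies, has a local minimizer on every nonempty polyhedron, and that its gradient trajectories have uniformly bounded length. We then show that the solution set of a linear or convex quadratic program, bounded or not, is stable in Hyers' sense under small perturbations of this kind in the objective and the constraints, provided that a feasible point remains near that set. Stability can fail for $C^\infty$ quasi-periodic perturbations and for analytic almost periodic ones, even when the solution set is a plane.

**Keywords:** weak sharp minima, stability, quasi-periodic functions, o-minimal structures, gradient trajectories.

## 1. Introduction

We consider the problem

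$$P(f,S):\ \text{minimize } f(x) \text{ subject to } x\in S,$$

with $f:\mathbb R^n\to\mathbb R$ and $S\subset\mathbb R^n$, allowing its minimizers to form an unbounded set. We write $d_W$ for the Euclidean distance to a set $W$, $B(x,\rho)$ for a closed ball, and $W_\varepsilon:=\{x\mid d_W(x)\le\varepsilon\}$.

DEFINITION 1 *Let $f$ be constant on a closed set $W\subset S$, and let $x_0\in W$, $m\ge1$. We call $W$ a* set of weak sharp minima of order $m$ *if, for some $\alpha,\varepsilon>0$,*

$$f(x)\ge f(x_0)+\alpha d_W^m(x)\quad\text{for all } x\in C:=S\cap W_\varepsilon. \tag{1}$$

Following Hyers (1978), we regard $W$ as stable under a class of perturbations if every uniformly small enough perturbation from that class leaves a local solution within a prescribed distance of $W$. Studniarski (1989) proved theorems of this type for strict minimizers, and Studniarski and Taha (2003) extended them to compact sets satisfying (1). Boundedness also underlies the persistence theory of Robinson (1987). Example 1 of Studniarski and Taha (2003) shows that compactness cannot simply be omitted: an exponential tail added to $\max\{x,0\}$ destroys all local minimizers.

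The perturbation in that example slopes in one direction along the whole of $W$. We ask whether compactness is still needed for perturbations which oscillate. The basic ones are the *trigonometric polynomials*

$$p(x)=\sum_{\lambda\in\Lambda}\bigl(a_\lambda\cos\langle\lambda,x\rangle+b_\lambda\sin\langle\lambda,x\rangle\bigr), \tag{2}$$

where $\Lambda\subset\mathbb R^n$ is any finite set of frequencies. Their uniform limits are called *almost periodic*. A function $p(x)=F(Ax+b)$, with $A$ linear and $F:\mathbb R^k\to\mathbb R$ continuous and $\mathbb Z^k$-periodic, is called *quasi-periodic*. It is *analytic* (or $C^\infty$) *quasi-periodic* if $F$ is real analytic (or $C^\infty$).

Already for $f=0$ and $S=W=\mathbb R^n$, the question is whether every trigonometric polynomial has a local minimizer. A global one need not exist, as $\cos x+\cos\sqrt2x$ shows. For $n=1$, recurrence gives a positive answer. If $F$ has an isolated minimizer on the closure of $A\mathbb R^n+b$ in the torus, the compact theory gives one too. In general, however, a descending path might go around every obstacle and escape to infinity.

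The closest work known to us is that of Gusein-Zade (1989), who proved that the critical points of a given index of an analytic quasi-periodic function have a density; see also De Leo (2017). The existence of a density does not provide a minimizer. Nondegenerate critical points of almost periodic functions were studied by Zając (2001). The length estimates for gradient trajectories in Łojasiewicz (1984), Kurdyka (1998) and D'Acunto and Kurdyka (2021) apply to trajectories in a bounded region or on a compact manifold. They do not exclude the escape just described, since the gradient of $p$ involves only some directions in the torus. We have not found the question answered in the literature.

Our purpose is to answer it without any assumption of nondegeneracy or any arithmetic condition on the frequencies. We work with a class of *phase-definable* data, which contains analytic quasi-periodic functions and polyhedra and admits nonsmooth operations. Section 2 shows that a function of this class can decrease only a bounded number of times in succession along steps taken from a finite set. Section 3 derives the existence of local minimizers, a length bound for gradient trajectories, and a stability theorem in which phase-definability of the perturbed problem replaces compactness of $W$. Section 4 applies this to linear and convex quadratic programs. Section 5 shows that neither analyticity nor quasi-periodicity can simply be dropped.

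## 2. Descent walks

The word *definable* refers to a fixed o-minimal expansion of the real field containing the restrictions of analytic functions to compact boxes. The globally subanalytic sets form such a structure. We use closure under first-order definitions, definable choice, uniform finiteness and $C^1$ cell decomposition; see van den Dries and Miller (1996). We also need the following facts, with the convention that the empty set has negative dimension.

(D1) Taking the closure of a definable set preserves its dimension. The boundary of a definable subset of $\mathbb R^k$ has dimension less than $k$. The points at which an $r$-dimensional definable set is not locally an $r$-dimensional $C^1$ submanifold form a definable set of dimension less than $r$.

(D2) A definable $C^1$ function on a definable $C^1$ submanifold has finitely many critical values.

(D3) Let nonempty compact sets of dimension less than $k$ belong to one definable family of subsets of a ball in $\mathbb R^k$, and let them converge in the Hausdorff metric. Then their limit is definable and has dimension less than $k$.

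The first two are standard consequences of cell decomposition. For the third, see Lion and Speissegger (2004) and van den Dries (2005).

Let $\Delta\subset\mathbb R^k$ be finite. A *$\Delta$-walk* is a finite or infinite sequence $y_0,y_1,\dots$ with $y_{j+1}-y_j\in\Delta$. It is a *descent walk* of a function $\varphi$ if $\varphi(y_{j+1})<\varphi(y_j)$ at each step. Sets of infinite walks carry the product topology, and the *shift* deletes the initial term.

LEMMA 1 *Let $D\subset\mathbb R^k$ be a compact definable set with $\dim D<k$. Let $\mathcal X$ be a nonempty closed set of infinite $\Delta$-walks in $D$ which the shift maps into itself. Then there are a walk $(y_j)\in\mathcal X$ and a linear form $\omega\ne0$ such that the set $\{j\mid\omega(y_j)=\omega(y_0)\}$ is infinite and has bounded gaps.*

*Proof.* We use Birkhoff's minimal sets. By compactness and Zorn's lemma, $\mathcal X$ contains a minimal nonempty closed set $\mathcal Y$ which the shift maps into itself. If $U\subset\mathcal Y$ is nonempty and relatively open, then the walks in $\mathcal Y$ whose shifts never enter $U$ form a closed invariant proper subset, which must be empty. By compactness,

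$$\text{every walk in }\mathcal Y\text{ enters }U\text{ within a number of shifts depending only on }U. \tag{3}$$

Choose a compact definable set $E$ of least dimension $r$ containing all terms of all walks in $\mathcal Y$. Then $r<k$. Let $E^\circ$ be the set of points near which $E$ is an $r$-dimensional $C^1$ submanifold. For $a\in\Delta$, put

$$E_a:=\{y\in E^\circ\mid y+a\in E^\circ,\ T_yE^\circ\ne T_{y+a}E^\circ\},$$

where tangent spaces are viewed as linear subspaces of $\mathbb R^k$. We have $\dim E_a<r$. Otherwise $E_a$ would contain an $r$-dimensional $C^1$ cell, whose tangent space at $y$ would equal both $T_yE^\circ$ and $T_{y+a}E^\circ$. Thus the closure $E'$ of $(E\setminus E^\circ)\cup\bigcup_aE_a$ has dimension less than $r$.

We claim that some walk in $\mathcal Y$ avoids $E'$. If not, the closed sets $\{y\in\mathcal Y\mid y_j\in E'\}$, $j\ge0$, cover $\mathcal Y$, and by Baire's theorem one of them has nonempty interior. By (3), every walk in $\mathcal Y$ then meets $E'$ within a fixed number of steps. Hence all initial terms, and by invariance all terms, lie in a fixed finite union of translates of $E'$. This contradicts the choice of $r$.

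Let $(y_j)\in\mathcal Y$ avoid $E'$. Then the spaces $T_{y_j}E^\circ$ all coincide. Choose $\omega\ne0$ vanishing on this space. Every $y_j$ is a critical point of $\omega|_{E^\circ}$, so $\omega(y_j)$ takes finitely many values by (D2). Consequently, $\omega(y_j)=\omega(y_0)$ whenever $y_j$ is close enough to $y_0$. By (3), this happens infinitely often and with bounded gaps. ■

The next lemma is the main tool. It requires no continuity.

LEMMA 2 *Let $\Phi:T\times\mathbb R^k\to\mathbb R$ be definable, let $K\subset\mathbb R^k$ be a closed ball, and let $\Delta$ be finite. There is $N$ such that, for every $t\in T$, every descent $\Delta$-walk of $\Phi(t,\cdot)$ in $K$ has fewer than $N$ steps.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Call a walk *admissible* if it is a descent $\Delta$-walk of $\Phi(t,\cdot)$ in $K$ for some $t$. Suppose that there are arbitrarily long admissible walks.

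Fix a positive integer $\nu$, and partition $K$ into finitely many pieces of diameter at most $1/\nu$. Call an index of a walk *new* if the walk visits some piece for the first time at that index. The number of new indices is at most the number of pieces. Hence a long enough admissible walk $(p_j)$, with parameter $t$, has consecutive indices $j_0,\dots,j_0+\nu$ none of which is new.

Put $c:=\Phi(t,p_{j_0})$. For each index $j$ of this block, there is $i<j_0$ such that $p_i$ and $p_j$ lie in the same piece. Since $\Phi(t,p_j)\le c<\Phi(t,p_i)$, the segment $[p_i,p_j]$ meets

$$D_\nu:=K\cap\operatorname{bd}\{y\mid\Phi(t,y)\le c\}.$$

We have thus found an admissible walk with $\nu$ steps which stays within distance $1/\nu$ of $D_\nu$.

The compact sets $D_\nu$ belong to one definable family and have dimension less than $k$. Along a subsequence, they converge to a compact set $D$, and the walks just found converge termwise to an infinite $\Delta$-walk in $D$. By (D3), $D$ is definable and $\dim D<k$.

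Let $\mathcal X$ consist of the infinite $\Delta$-walks in $D$ all of whose finite initial parts are translates of admissible walks. A convergent sequence in $\Delta$ is eventually constant. Therefore $\mathcal X$ contains our limit walk and is closed. It is also mapped into itself by the shift. Take $(y_j)$ and $\omega$ from Lemma 1, and let $g$ bound the gaps.

Consider the points $y_j-y_0$ with $\omega(y_j)=\omega(y_0)$. They form an infinite $\Delta'$-walk in the ball $(K-K)\cap\ker\omega$, where $\Delta'$ consists of those sums of at most $g$ elements of $\Delta$ which lie in $\ker\omega$. By the definition of $\mathcal X$, each finite initial part of this walk is a descent walk of

$$\ker\omega\ni u\mapsto\Phi(t,p+u)$$

for some $(t,p)\in T\times K$. These functions form a definable family on a space of dimension $k-1$, which contradicts the induction hypothesis. ■

We now pass to functions on the whole space. Write $\operatorname{fr}(s):=s-\lfloor s\rfloor$ and $\operatorname{sat}(s):=\min\{1,\max\{0,s\}\}$.

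DEFINITION 2 *A* phase map *is a map $\theta:\mathbb R^n\to[0,1]^k$ each of whose components is $\operatorname{fr}\circ\,\ell$ or $\operatorname{sat}\circ\,\ell$ for some affine function $\ell$. A family $(\varphi_t)_{t\in T}$ of real functions on $\mathbb R^n$ is* phase-definable *if*

$$\varphi_t(x)=\Psi(t,\theta(x)) \tag{4}$$

*for one phase map $\theta$ and one definable function $\Psi:T\times[0,1]^k\to\mathbb R$. A family of sets is phase-definable if the family of their characteristic functions is. Single functions and sets are treated as one-element families.*

Phase maps can be concatenated. Hence the class is closed under sums, products, maxima, minima and all other definable operations on finitely many functions. It contains the analytic quasi-periodic functions, the truncations of affine functions to compact intervals, and the polyhedra. All functions (2) with a given $\Lambda$ form a single phase-definable family, with the coefficients as parameters.

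LEMMA 3 *Let $(\varphi_t)$ be a phase-definable family.*

(a) *For every compact box $Q$, there are a phase map $\theta'$ and a definable function $\Theta$ such that $\varphi_t(x+y)=\Theta(t,\theta'(x),y)$ for all $t$, all $x\in\mathbb R^n$ and all $y\in Q$.*

(b) *For every finite $\Delta\subset\mathbb R^n$, there is $N$ such that every descent $\Delta$-walk of every $\varphi_t$ has fewer than $N$ steps.*

*Proof.* (a) For an affine function $\ell$ occurring in $\theta$, write $\ell(x+y)=\ell(x)+v(y)$, where $|v|\le b$ on $Q$. Then

$$\operatorname{fr}(\ell(x+y))=\operatorname{fr}\bigl(\operatorname{fr}(\ell(x))+v(y)\bigr),$$

and $\operatorname{fr}$ is definable on bounded intervals. Also, $\operatorname{sat}(\ell(x)+v(y))$ does not change when $\ell(x)$ is truncated to $[-b,b+1]$. This truncation is an affine function of $\operatorname{sat}((\ell(x)+b)/(2b+1))$.

(b) We use induction on the number of components of $\theta$ of the form $\operatorname{sat}\circ\,\ell$. If there are none, then $\theta(x)$ is the componentwise fractional part of $Ax+b$. Thus $\theta$ maps $\Delta$-walks to walks in $[0,1]^k$ with steps in the finite set $(A\Delta+\mathbb Z^k)\cap[-1,1]^k$. Lemma 2 applies to $\Psi$, extended by zero.

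Now let $\operatorname{sat}\circ\,\ell$ be a component. Replacing it in (4) by $0$ or by $1$ gives two families covered by the induction hypothesis. Let $N_0$ serve for both, and consider a descent walk of $\varphi_t$ with at least $N_0$ steps. Each of its points belongs to a part with exactly $N_0$ steps. Such a part can lie neither in $\{\ell\le0\}$ nor in $\{\ell\ge1\}$. So the entire walk lies in the slab

$$-a<\ell<1+a,\qquad a:=N_0\max_{v\in\Delta}|\ell(v)-\ell(0)|.$$

On this slab, $\ell=(1+2a)\operatorname{fr}\bigl((\ell+a)/(1+2a)\bigr)-a$. Hence $(\varphi_t)$ agrees there with a third family covered by the induction hypothesis. ■

## 3. The case of a general feasible set

We first show that a local solution can be reached from any feasible point in a bounded number of short moves.

THEOREM 1 *Let $(\varphi_t)_{t\in T}$ and $(\Sigma_t)_{t\in T}$ be phase-definable families of functions and sets. Suppose that each $\Sigma_t$ is closed and that $\varphi_t$ is lower semicontinuous on $\Sigma_t$. For every $\rho>0$, there is $N$ with the following property. Given $t\in T$ and $u_0\in\Sigma_t$, there are points $u_1,\dots,u_l\in\Sigma_t$, with $l\le N$, such that*

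$$\|u_{j+1}-u_j\|\le2\rho\sqrt n,\qquad\varphi_t(u_{j+1})\le\varphi_t(u_j)\qquad(0\le j<l), \tag{5}$$

*and $u_l$ minimizes $\varphi_t$ over $\Sigma_t\cap B(u_l,\rho)$.*

*Proof.* Put $\psi_t:=\varphi_t/(1+|\varphi_t|)$ on $\Sigma_t$ and $\psi_t:=1$ elsewhere. These functions are lower semicontinuous and form a phase-definable family. Let

$$Q:=[0,\rho]^n,\qquad\Delta:=\{-\rho,0,\rho\}^n,\qquad\mu_t(x):=\min_{y\in Q}\psi_t(x+y).$$

By Lemma 3(a), the family $(\mu_t)$ is phase-definable. Take $N$ for it from Lemma 3(b).

Start from $x_1:=u_0$ and continue a descent $\Delta$-walk of $\mu_t$ as long as possible. It ends at a point $x_l$ with $l\le N$. Let $u_j$ minimize $\psi_t$ over $x_j+Q$. Then $\psi_t(u_j)\le\psi_t(u_0)<1$, so $u_j\in\Sigma_t$, and (5) holds. Finally, $\mu_t(x_l+v)\ge\mu_t(x_l)=\psi_t(u_l)$ for all $v\in\Delta$, and the cubes $x_l+v+Q$ cover $B(u_l,\rho)$. ■

REMARK 1 *In particular, an analytic quasi-periodic function $p$ has local minimizers on every nonempty polyhedron. There is one, of no larger value, within a fixed distance $R$ of each point of the polyhedron. For the functions* (2)*, $R$ depends only on $\Lambda$ and the polyhedron, and not on the coefficients.*

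Steepest descent in continuous time cannot escape either. In the following proof, the comparison with a curve of points of smallest gradient is taken from D'Acunto and Kurdyka (2021). The new step is to combine these local comparisons by means of Lemma 3.

THEOREM 2 *Let $(\varphi_t)$ be a phase-definable family of $C^1$ functions on $\mathbb R^n$. There is $L<\infty$ such that, for every $t$, every solution of $\dot\gamma=-\nabla\varphi_t(\gamma)$ has length at most $L$.*

*Proof.* Let $Q:=[-1,2]^n$, and apply Lemma 3(a) to the box $[-2,3]^n$. For $\pi=(t,\zeta)$, put $h_\pi:=\Theta(t,\zeta,\cdot)$. We restrict $\pi$ to the definable set of parameters for which $h_\pi$ is $C^1$ on $(-2,3)^n$. This set contains every $(t,\theta'(x))$.

For $s$ in the interval $h_\pi(Q)$, choose definably a point $\sigma_\pi(s)$ minimizing $\|\nabla h_\pi\|$ over $Q\cap h_\pi^{-1}(s)$. Call $s$ a *mark* unless it has an open neighborhood in $\mathbb R$ on which $\sigma_\pi$ is defined and $C^1$, and on which all the functions $\operatorname{sgn}\sigma'_{\pi,i}$ and $\lfloor2n\sigma_{\pi,i}\rfloor$, $i=1,\dots,n$, are constant.

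The marks form a definable family of finite sets. They can therefore be listed, with repetitions, by definable functions $s_0(\pi),\dots,s_{M-1}(\pi)$, which we extend by zero to the remaining parameters. On an interval without marks, each coordinate of $\sigma_\pi$ is monotone and varies by at most $1/(2n)$. So $\sigma_\pi$ has length at most $1/2$ there.

Consider an arc of length one of a trajectory of $-\nabla h_\pi$ in $Q$. Let $I$ be the nonempty open interval between the values of $h_\pi$ at its ends. We claim that $I$ contains a mark. If not, differentiating $h_\pi(\sigma_\pi(s))=s$ gives

$$1\le\|\nabla h_\pi(y)\|\,\|\sigma'_\pi(s)\|\quad\text{whenever }y\in Q,\ h_\pi(y)=s\in I.$$

While the value $s=h_\pi(\gamma)$ lies in $I$, we therefore have

$$\|\dot\gamma\|\le\|\nabla h_\pi(\gamma)\|^2\,\|\sigma_\pi'(s)\|=-\dot s\,\|\sigma'_\pi(s)\|.$$

On time intervals where $s$ is constant, $\gamma$ is stationary. Integration shows that the arc has length at most $1/2$, which proves the claim.

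Now take $l$ consecutive arcs of length one on a trajectory of $-\nabla\varphi_t$. Let $x_j\in\mathbb Z^n$ be the componentwise integer part of the initial point of the $j$th arc. This arc lies in $x_j+Q$, and $x_{j+1}-x_j\in\{-1,0,1\}^n$. By the claim, some number $s_{i_j}(t,\theta'(x_j))$ lies strictly between the values of $\varphi_t$ at its ends. These numbers decrease strictly with $j$.

Hence the points $(x_j,i_j/M)\in\mathbb R^{n+1}$ form a descent walk, with steps in a fixed finite set, of a member of the phase-definable family

$$(x,\xi)\mapsto s_{\lfloor M\operatorname{fr}(\xi)\rfloor}(t,\theta'(x)).$$

Lemma 3(b) bounds $l$ independently of $t$ and of the trajectory. ■

REMARK 2 *It follows that every gradient trajectory of an analytic quasi-periodic function converges to a critical point. Boundedness of the trajectory, which is a hypothesis in the theorem of Łojasiewicz, is here part of the conclusion. For the functions* (2)*, $L$ depends only on $\Lambda$.*

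We return to stability. The next theorem is a counterpart, for arbitrary closed $W$, of Theorem 1 of Studniarski and Taha (2003). Our condition on $d_C$ corresponds to their inequality (6).

THEOREM 3 *Let $W$ be as in Definition 1, and let $f$ be Lipschitzian of rank $K_0$ on $W_\varepsilon$. Let $(\varphi_t)$ and $(\Sigma_t)$ be as in Theorem 1. There is $R$, depending only on these families and on $\varepsilon$, for which the following holds. Suppose that a function $\widetilde f$, a set $\widetilde S$, a point $z\in\widetilde C:=\widetilde S\cap W_\varepsilon$ and numbers $\delta,\eta\ge0$ satisfy:*

(a) *for some $t$, we have $\widetilde C=\Sigma_t\cap W_\varepsilon$ and $\widetilde f=\varphi_t$ on $\widetilde C$;*

(b) *$|\widetilde f(x)-f(x)|\le\delta$ and $d_C(x)\le\eta$ for all $x\in\widetilde C$;*

(c) $\displaystyle\kappa:=\eta+\left(\frac{2\delta+K_0(\eta+d_W(z))}{\alpha}\right)^{1/m}\le\frac\varepsilon2.$

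*Then $P(\widetilde f,\widetilde S)$ has a local solution $\bar x$ with $d_W(\bar x)\le\kappa$ and $\|\bar x-z\|\le R$.*

*Proof.* Let $x\in\widetilde C$ satisfy $\widetilde f(x)\le\widetilde f(z)$, so that $f(x)\le f(z)+2\delta$. For $\eta'>\eta$, choose $y\in C$ with $\|x-y\|\le\eta'$. By (1),

$$\alpha d_W^m(y)\le f(y)-f(x_0)\le K_0\eta'+2\delta+K_0d_W(z).$$

Letting $\eta'$ decrease to $\eta$, we obtain

$$x\in\widetilde C,\quad\widetilde f(x)\le\widetilde f(z)\quad\Longrightarrow\quad d_W(x)\le\kappa. \tag{6}$$

Apply Theorem 1 with $\rho:=\varepsilon/(4\sqrt n)$ and $u_0:=z$. We show by induction that every $u_j$ satisfies the premise of (6). This is clear for $u_0$. If it holds for $u_j$, then $d_W(u_{j+1})\le\kappa+\varepsilon/2\le\varepsilon$. So (a) and (5) give the premise for $u_{j+1}$.

Thus $\bar x:=u_l$ satisfies $d_W(\bar x)\le\kappa$, and $B(\bar x,\rho)\subset W_\varepsilon$. By (a), $\bar x$ minimizes $\widetilde f$ over $\widetilde S\cap B(\bar x,\rho)$. We may take $R:=N\varepsilon/2$. ■

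EXAMPLE 1 *Assumption* (a) *concerns the whole perturbed problem, and it is not enough to restrict the added term. Let $f=0$ and*

$$S=W=\{(x,y)\mid x\ge1,\ 1/x\le y\le1\}.$$

*This set is closed, convex and semialgebraic. Yet $\delta\sin y$ has no local minimizer on it for any $\delta>0$. Indeed, this function decreases strictly along the feasible curves $\tau\mapsto(x+\tau,\,xy/(x+\tau))$, $\tau\ge0$.*

## 4. Sets defined by linear inequalities and equalities

We now verify the assumptions of Theorem 3 for linear and convex quadratic programs. Let

$$f(x)=\langle c,x\rangle+\|Hx\|^2,\qquad S=\{x\mid g_i(x)\le0,\ i\in I;\ \ g_j(x)=0,\ j\in J\}, \tag{7}$$

where $H$ is a matrix, $I$ and $J$ are finite, and all constraint functions are affine. Let $W$ be the set of global solutions, assumed nonempty. Put $m:=1$ if $H=0$, and $m:=2$ otherwise.

Let $\mathcal P$ be a phase-definable family of continuous functions. For instance, $\mathcal P$ may be any finite set of analytic quasi-periodic functions, or the set of all functions (2) with a given $\Lambda$. By a *$\delta$-perturbation from $\mathcal P$* we mean the problem $P(\widetilde f,\widetilde S)$ with data

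$$\widetilde f=f+p,\qquad\widetilde g_i=g_i+p_i\quad(i\in I\cup J),$$

where $p,p_i\in\mathcal P$ and $|p|,|p_i|\le\delta$ on $\mathbb R^n$.

We use the error bound of Hoffman (1952). It states that the distance from a point to the solution set of a consistent system of linear inequalities and equalities is at most a constant times the largest violation at that point. The constant depends only on the matrix of the system.

THEOREM 4 *For problem* (7) *with $W\neq\emptyset$, there are $\delta_0,\Gamma>0$ with the following property. For each family $\mathcal P$ as above, there is $R$ such that, whenever $P(\widetilde f,\widetilde S)$ is a $\delta$-perturbation from $\mathcal P$ and $z\in\widetilde S$ satisfies $\delta+d_W(z)\le\delta_0$, the perturbed problem has a local solution $\bar x$ with*

$$d_W(\bar x)\le\Gamma\bigl(\delta+d_W(z)\bigr)^{1/m},\qquad\|\bar x-z\|\le R.$$

*Proof.* We apply Theorem 3 with $\varepsilon=1$, taking $\delta_0\le1$. Fix $x_0\in W$ and put $\ell(x):=\langle\nabla f(x_0),x-x_0\rangle$. Then $\ell\ge0$ on $S$, and

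$$e(x):=f(x)-f(x_0)=\ell(x)+\|H(x-x_0)\|^2. \tag{8}$$

Hence $W=\{x\in S\mid\ell(x)=0,\ H(x-x_0)=0\}$. The function $\ell$ and the components of $H(x-x_0)$ vanish on $W$, so they are bounded on $W_1$. It follows that $f$ is bounded and Lipschitzian on $W_1$.

Let $\gamma$ be a Hoffman constant for both $S$ and $W$. On $S$ we have $d_W\le\gamma\max\{e,\sqrt e\}$, and $d_W\le\gamma e$ if $H=0$. Since $e$ is bounded on $W_1$, this gives (1).

Truncating the affine functions in (8) outside their ranges on $W_1$ shows that $f$ agrees on $W_1$ with a continuous phase-definable function. Since $\delta\le1$, the sign of $g_i+p_i$ is unchanged when $g_i$ is truncated to $[-2,2]$. Thus assumption (a) holds with families depending only on (7) and $\mathcal P$.

A point $x\in\widetilde C$ violates the constraints in (7) by at most $\delta$. So there is $y\in S$ with $\|x-y\|\le\gamma\delta$. By convexity of $S$, moving $y$ by at most $\gamma\delta$ towards its projection on $W$ gives a point of $C$. Hence (b) holds with $\eta=2\gamma\delta$.

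For $\delta+d_W(z)\le1$, we now have $z\in\widetilde C$ and $\kappa\le\Gamma(\delta+d_W(z))^{1/m}$, where $\Gamma$ depends only on (7). Choosing $\delta_0$ with $\Gamma\delta_0^{1/m}\le1/2$ gives (c). ■

Under the usual constraint qualification, the point $z$ need not be supplied.

THEOREM 5 *In the setting of Theorem 4, suppose that the gradients of $g_j$, $j\in J$, are linearly independent, and that some point of $S$ satisfies all the inequalities strictly. Then there are $\delta_1,\Gamma_1>0$, independent of $\mathcal P$, such that the following holds. For every $w\in W$, every $\delta$-perturbation from $\mathcal P$ with $\delta\le\delta_1$ has a local solution $\bar x$ with*

$$d_W(\bar x)\le\Gamma_1\delta^{1/m},\qquad\|\bar x-w\|\le R+1.$$

*Proof.* Choose a linear map $V:\mathbb R^J\to\mathbb R^n$ such that $g_j(x+Vu)=g_j(x)+u_j$ for $j\in J$. Choose $b\ge0$ such that $|g_i(x+Vu)-g_i(x)|\le b\|u\|_\infty$ for $i\in I$. For small $\delta$, the system

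$$g_i(x)\le-(b+1)\delta\quad(i\in I),\qquad g_j(x)=0\quad(j\in J)$$

is consistent. By Hoffman's bound, it has a solution $w'$ with $\|w'-w\|\le\gamma(b+1)\delta$.

By Brouwer's theorem, the map $u\mapsto(-p_j(w'+Vu))_{j\in J}$ has a fixed point $u\in[-\delta,\delta]^J$. Then $z:=w'+Vu$ satisfies the perturbed equalities, and

$$\widetilde g_i(z)\le-(b+1)\delta+b\delta+\delta=0\qquad(i\in I).$$

Moreover, $\|z-w\|\le b'\delta$, where $b'$ depends only on (7). It remains to take $\delta_1$ so small that also $(1+b')\delta_1\le\min\{\delta_0,1\}$, and to apply Theorem 4. ■

REMARK 3 *Thus local solutions persist along the whole of $W$. For trigonometric perturbations, the bound on their distance from $W$ involves only the amplitude, and the bound on their spacing involves only the frequencies. The function $\delta\sin\lambda x$, with $\lambda\to0$, shows that $R$ must depend on the frequencies. The strictly convex function $x^2+\delta\sin(x/\sqrt\delta)$ shows that the exponent $1/2$ cannot be improved with $\Gamma_1$ independent of them. Our proof gives no explicit value of $R$.*

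## 5. Almost periodic and smooth perturbations

Recurrence alone does not account for the preceding results, as the following two constructions show.

LEMMA 4 *There is a summable sequence of positive numbers $\varepsilon_j$ such that the real analytic almost periodic function*

$$p(x,y)=\sum_{j=0}^\infty\varepsilon_j\cos^2(x/3^j)\cos^2(y/3^j)$$

*has no local minimizer on $\mathbb R^2$.*

*Proof.* For summable $\varepsilon_j$, the series converges uniformly on $\mathbb R^2$ and locally uniformly on $\mathbb C^2$. So $p$ is almost periodic and analytic.

Put $s_j(x):=\cos^2(x/3^j)$, and note that $s_j=s_{j+1}(4s_{j+1}-3)^2$. The zeros of $s_j$ are double and form the set $Z_j$ of odd multiples of $3^j\pi/2$. Let $G_j:=(Z_j\times\mathbb R)\cup(\mathbb R\times Z_j)$. Call a point a *candidate* for a function if the gradient vanishes there and the Hessian is positive semidefinite.

We choose the coefficients inductively so that the partial sum $P_k$ over $j\le k$ has no candidate outside $G_k$. This holds for $k=0$ and $\varepsilon_0=1$. Assume it for $k$. We have $P_k=s_k(x)s_k(y)K(x,y)$ with $K$ analytic and positive. Put $q:=s_{k+1}(x)s_{k+1}(y)$. We claim that, for all small $e>0$, the function $P_k+eq$ has no candidate outside $G_{k+1}$.

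Otherwise, take such candidates $(x,y)$ along a sequence $e\to0$. By periodicity, we may assume that they converge to a point $(a,b)$. It is a candidate for $P_k$, so it lies in $G_k$. Up to symmetry, there are three cases. In each of them, $K_i$ denotes a positive analytic function near $(a,b)$ which does not depend on $e$.

*Case 1: $b\in Z_{k+1}$.* Here

$$P_k+eq=s_{k+1}(y)\,\bigl[s_k(x)K_1(x,y)+e\,s_{k+1}(x)\bigr].$$

Both factors are positive at the candidates. The logarithmic $y$-derivative of the second is bounded in absolute value by $|\partial_yK_1|/K_1$. That of the first tends to infinity in absolute value. So the $y$-derivative of the product cannot vanish.

*Case 2: $b\in Z_k\setminus Z_{k+1}$ and $a\notin Z_k$.* Here $P_k=(y-b)^2K_2$. The vanishing of the $y$-derivative gives $y-b=O(e)$. Thus $\partial_xP_k$ and $\partial_x^2P_k$ are $O(e^2)$ at the candidates. Dividing the candidate conditions by $e$, we get $\partial_xq(a,b)=0$ and $\partial_x^2q(a,b)\ge0$. Since $s_{k+1}(b)>0$, this forces $a\in Z_{k+1}\subset Z_k$, a contradiction.

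*Case 3: $a,b\in Z_k\setminus Z_{k+1}$.* Then $s_{k+1}(a)=s_{k+1}(b)=3/4$, so both first partial derivatives of $q$ are nonzero at $(a,b)$. With $\xi:=x-a$ and $\zeta:=y-b$, we have $P_k=\xi^2\zeta^2K_3$. The vanishing of the gradient shows that $|\xi|\zeta^2$ and $\xi^2|\zeta|$ are of exact order $e$. So $|\xi|$ and $|\zeta|$ are of exact order $e^{1/3}$. Along the line $\tau\mapsto(x+\tau\xi,\,y-\tau\zeta)$, the second derivative of $P_k+eq$ at $\tau=0$ equals

$$\xi^2\zeta^2\bigl(-4K_3(a,b)+o(1)\bigr)+O(e^{5/3}).$$

This is negative for small $e$, again a contradiction. The claim is proved.

The square $[-3^k,3^k]^2$ misses $G_k$. By compactness, there is $r_k>0$ such that no function within $C^2$-distance $r_k$ of $P_k$ on this square has a candidate in it. By the claim, each new coefficient may be arbitrarily small. We choose it so that, for all $k<j$, the $j$th term has $C^2$-norm at most $2^{-j}\min\{1,r_k\}$. Then $p$ has no candidate in any of the squares. ■

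LEMMA 5 *There is a $\mathbb Z^4$-periodic function $F\in C^\infty(\mathbb R^4)$ such that $p(x,y)=F(x,\sqrt2x,y,\sqrt2y)$ has no local minimizer on $\mathbb R^2$.*

*Proof.* Let $\mathbb T:=\mathbb R^2/\mathbb Z^2$ and $\iota(x):=(x,\sqrt2x)\in\mathbb T$. Choose $o\in\mathbb T\setminus\iota(\mathbb R)$ and put $M:=\mathbb T\setminus\{o\}$. Let $D$ denote differentiation along $(1,\sqrt2)$.

For every compact $A\subset M$, there is a positive $h\in C^\infty(\mathbb T)$ with $Dh=-1$ on $A$. To see this, take a smooth $\chi\ge0$ which vanishes on $A$ and is positive at $o$, and put

$$h(\xi):=\int_0^\infty\exp\Bigl(-\int_0^s\chi(\xi+\iota(r))\,dr\Bigr)ds.$$

All orbits of the linear flow are dense, so the inner integral grows at least linearly in $s$, uniformly in $\xi$. Its derivatives in $\xi$ are $O(s)$. Hence $h$ is smooth, and differentiation gives $Dh=\chi h-1$.

Choose a smooth function $a:M\to[0,\infty)$ with compact sublevel sets. Choose a smooth partition of unity $(\rho_j)_{j\ge0}$ on $M$ with $\rho_j$ supported in $\{|a-j|<1\}$. By the previous paragraph, there are smooth $h_j:\mathbb T\to[0,1]$ with $Dh_j<0$ on $\{a\le j+2\}$. On $M\times M$, define

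$$G_1(\xi,\zeta):=a(\xi)+\sum_j\rho_j(\xi)h_j(\zeta),\qquad G_2(\xi,\zeta):=G_1(\zeta,\xi).$$

In this proof, write $\nabla:=(D_\xi,D_\zeta)$ and $\mathcal L:=D_\xi^2+D_\zeta^2$. Where $G_1\ge G_2$, we have $a(\zeta)\le a(\xi)+1<j+2$ for every $j$ with $\rho_j(\xi)>0$. Thus $D_\zeta G_1<0$ there. By symmetry,

$$\nabla G_i\ne0\quad\text{wherever }G_i=\max\{G_1,G_2\}\qquad(i=1,2). \tag{9}$$

We now smooth this maximum. Put $u:=(G_1+G_2)/2$ and $v:=(G_1-G_2)/2$. For a smooth positive function $\eta$ on $M\times M$, let

$$r:=\sqrt{v^2+\eta^2},\qquad G:=u+r,\qquad(\lambda,\mu):=(v,\eta)/r.$$

Then

$$\nabla G=\nabla u+\lambda\nabla v+\mu\nabla\eta,\qquad\mathcal LG=\mathcal Lu+\lambda\mathcal Lv+\mu\mathcal L\eta+\frac{\|\mu\nabla v-\lambda\nabla\eta\|^2}{r}. \tag{10}$$

We claim that, for each compact $A\subset M\times M$, there is $c_A>0$ such that the conditions

$$\nabla G=0,\qquad\mathcal LG\le0 \tag{11}$$

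cannot both hold at a point of $A$ where $\eta,\|\nabla\eta\|,|\mathcal L\eta|\le c_A$.

Otherwise, take a sequence of functions $\eta$ and points satisfying (11) along which these three quantities tend to zero. We may assume that the points converge and that $(\lambda,\mu)\to(\lambda_0,\mu_0)$. At the limit point, $\nabla u+\lambda_0\nabla v=0$ and $\lambda_0v\ge0$. If $\mu_0=0$, then $\lambda_0=\pm1$, which contradicts (9). If $\mu_0>0$, then $r=\eta/\mu\to0$, so $v=0$ at the limit point. Moreover, (10) and $\mathcal LG\le0$ force $\nabla v=0$ there, and hence $\nabla u=0$. This again contradicts (9).

Take a locally finite smooth partition of unity on $M\times M$ with compact supports $A_i$. Each support meets only finitely many others. So a combination $\eta$ of its members with small enough positive coefficients satisfies the required bounds on every $A_i$. For this $\eta$, conditions (11) hold together at no point. Therefore $G(\iota(x),\iota(y))$ has no local maximizer.

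Since $G(\xi,\zeta)\ge\max\{a(\xi),a(\zeta)\}$, the sublevel sets of $G$ are compact. Let $\beta(s):=e^{-1/s}$ for $s>0$ and $\beta(s):=0$ otherwise. Each function $\beta(j-G)$ extends by zero to a smooth function on $\mathbb T\times\mathbb T$. For small enough $c_j>0$, the series $F:=\sum_{j\ge1}c_j\beta(j-G)$ converges in every $C^k$-norm. On $M\times M$, its sum is a strictly decreasing function of $G$. Hence $F(\iota(x),\iota(y))$ has no local minimizer. ■

For subspaces, these lemmas give the exact dimension at which recurrence stops being sufficient.

THEOREM 6 *Let $W$ be a linear subspace of $\mathbb R^n$, and let $f=d_W^m$ with $m\ge1$.*

(a) *If $\dim W\le1$ and $p$ is almost periodic with $|p|\le\delta$, then $f+p$ has a local minimizer within distance $(2\delta)^{1/m}$ of $W$.*

(b) *If $\dim W\ge2$, there is a function $p$ such that $f+\delta p$ has no local minimizer for any $\delta>0$. It can be chosen $C^\infty$ quasi-periodic, or real analytic and almost periodic.*

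*Proof.* (a) For $W=\{0\}$, take a global minimizer. Otherwise, write $W=\mathbb Re$ with $\|e\|=1$, and put

$$\mu(s):=\min_{y\perp e}\bigl(\|y\|^m+p(se+y)\bigr).$$

Every minimizing $y$ satisfies $\|y\|^m\le2\delta$, and $\mu$ is continuous. If $s$ is a local minimizer of $\mu$ and $y$ is minimizing for $s$, then $se+y$ is a local minimizer of $f+p$. So it suffices to find such an $s$, and we may assume that $\mu(a)<\mu(b)$ for some $a,b$.

By almost periodicity, there are $\tau_\nu\to\infty$ such that $p(\cdot+\tau_\nu e)\to p$ uniformly. Then $\mu(b\pm\tau_\nu)\to\mu(b)$. For large $\nu$, the interval $[b-\tau_\nu,b+\tau_\nu]$ contains $a$, and $\mu$ exceeds $\mu(a)$ at both its ends. So $\mu$ attains its minimum over this interval at an interior point.

(b) Choose orthonormal coordinates whose first two axes lie in $W$, and take $p(x_1,x_2)$ from Lemma 5 or Lemma 4. Since $f$ does not depend on $x_1,x_2$, a local minimizer of $f+\delta p$ would give a local minimizer of $p$. ■

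## References

D'ACUNTO, D. and KURDYKA, K. (2021) Bounding the length of gradient trajectories. *Ann. Polon. Math.*, **127**, 13–50.

DE LEO, R. (2017) A survey on quasiperiodic topology. arXiv:1711.01716.

GUSEIN-ZADE, S.M. (1989) Number of critical points for a quasiperiodic potential. *Funct. Anal. Appl.*, **23**, 129–130.

HOFFMAN, A.J. (1952) On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, **49**, 263–265.

HYERS, D.H. (1978) On the stability of minimum points. *J. Math. Anal. Appl.*, **62**, 530–537.

KURDYKA, K. (1998) On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, **48**, 769–783.

LION, J.-M. and SPEISSEGGER, P. (2004) A geometric proof of the definability of Hausdorff limits. *Selecta Math. (N.S.)*, **10**, 377–390.

ŁOJASIEWICZ, S. (1984) Sur les trajectoires du gradient d'une fonction analytique. In: *Seminari di Geometria 1982–1983*, Università di Bologna, 115–117.

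ROBINSON, S.M. (1987) Local epi-continuity and local optimization. *Math. Programming*, **37**, 208–222.

STUDNIARSKI, M. (1989) Sufficient conditions for stability of local minimum points in nonsmooth optimization. *Optimization*, **20**, 27–35.

STUDNIARSKI, M. and TAHA, A.W.A. (2003) Stability properties of weak sharp minima. *Control Cybernet.*, **32**, No. 2.

VAN DEN DRIES, L. (2005) Limit sets in o-minimal structures. In: M. Edmundo, D. Richardson and A. Wilkie, eds., *O-minimal Structures, Lisbon 2003*. Göttingen, Cuvillier.

VAN DEN DRIES, L. and MILLER, C. (1996) Geometric categories and o-minimal structures. *Duke Math. J.*, **84**, 497–540.

ZAJĄC, M. (2001) On singularities of almost periodic functions. *Rend. Circ. Mat. Palermo (2) Suppl.*, **66**, 207–211.
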